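\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}

\title{\bf Reducing Bias in Stable Matchings Can Cost\\ the Disadvantaged Group Half of Its Seats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kumar and Vishnoi study a large two-institution matching market in which the scores of a disadvantaged group are multiplied by $\beta\in(0,1]$. For uniform attributes and a common ranking of the institutions, they prove that the representation ratio $\cR$ (disadvantaged over advantaged candidates matched) never falls as $\beta$ rises. We determine how far this guarantee extends. Our markets have two statistically identical groups of equal size, complete rankings, fewer seats than candidates, and scores that are convex combinations of attributes.

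With two institutions, monotonicity holds for all attribute distributions and preferences. With three it fails: reducing bias can take $\cR$ from $1$ to $1/3$. For any number of institutions, the disadvantaged group keeps at least half of its seats, that is,
\[
\cR(\beta')\ \ge\ \frac{\cR(\beta)}{2+\cR(\beta)}\qquad\text{for }\beta<\beta'.
\]
Our main theorem shows that this is the only restriction. A continuous function from a compact subinterval of $(0,1)$ to $[0,1]$ is a uniform limit of curves $\beta\mapsto\cR(\beta)$ if and only if it satisfies the inequality. The approximating markets have a common ranking, equal capacities and i.i.d.\ attributes; their size and attribute density depend on the function and the accuracy. Finally, with many i.i.d.\ \emph{uniform} attributes and four institutions, monotonicity fails under a common ranking. There the loss of one half is approached, at small values of $\cR$, once an arbitrarily small fraction of candidates uses a second ranking.
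\end{abstract}

\section{Introduction}

Admissions and hiring systems often combine institutions' scores with candidates' preferences through a stable matching \cite{GS62}. When the scores undervalue one group, the most direct remedy is to make them less biased. Such remedies are usually partial, so a designer needs to know what a partial correction does to the number of seats that the group obtains.

Kumar and Vishnoi \cite{KV25} answer this for two institutions. In their main model each candidate has two uniform attributes, the institutions weigh them differently, everyone prefers the first institution, and the scores of the disadvantaged group are multiplied by $\beta$. They show that the representation ratio $\cR$ is non-decreasing in $\beta$ \cite[Proposition~9.1]{KV25}. Monotonicity of this ratio and of a normalized variant underlies their method for planning interventions, which looks for the smallest change of parameters that reaches a fairness target.

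One might expect monotonicity in $\beta$ to hold in any market. The two groups have the same attributes and preferences, and raising $\beta$ lifts every disadvantaged score at every institution by the same factor. However, a candidate who benefits may already hold a seat elsewhere. The seat she leaves can go to an advantaged candidate, while the advantaged candidate she replaces can push out a second disadvantaged one. This leads to the question we study:
\emph{How can representation depend on bias in a market with more than two institutions?}

\smallskip\noindent
{\bf Our contributions.}
We work in the continuum model of \cite{KV25}, with equal group sizes and any number of institutions and attributes.
\begin{enumerate}
\item \textbf{A tight bound on the loss.} Reducing bias never costs the disadvantaged group more than half of its seats, and with two institutions it costs none (Theorem~\ref{thm:floor}). Three institutions, a common ranking and two fair-coin attributes suffice to lose exactly half, starting from perfect parity.

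\item \textbf{A characterization of representation curves.} On a compact subinterval of $(0,1)$, every continuous curve with values in $[0,1]$ that respects this bound is uniformly approximated by a market with a common ranking, equal capacities and i.i.d.\ attributes from a suitable smooth density (Theorem~\ref{thm:curves}). Thus, with enough institutions and attributes, $\cR$ can swing between nearly $1$ and nearly $1/3$ any prescribed number of times while bias steadily falls.

\item \textbf{Uniform attributes.} The loss also occurs with the attribute distribution used in \cite{KV25}. With four institutions and many uniform attributes, $\cR$ can fall under a common ranking. If an arbitrarily small fraction of candidates uses a second ranking, a small positive $\cR$ can fall by a factor arbitrarily close to two (Theorem~\ref{thm:uniform}).
\end{enumerate}
None of this contradicts the theorems of \cite{KV25}, which concern two institutions.

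\section{Related work}

The multiplicative model of bias is due to Kleinberg and Raghavan \cite{KR18}. Celis, Kumar, Vishnoi and Xu \cite{CKVX24} analyze it for many institutions that share one score. In that case the matched candidates are those with the highest scores, so reducing bias cannot lower representation. Kumar and Vishnoi \cite{KV25} allow two different scores. Besides the result quoted above, they report numerical evidence for monotonicity in $\beta$ under mixed preferences. Theorem~\ref{thm:floor}(ii) proves this for $\cR$. The effects of correlation between institutions' rankings are studied in \cite{CLP25,PG24}.

In school choice, Balinski and S\"onmez \cite{BS99} show that student-proposing deferred acceptance never harms a single student whose priorities improve. The observation that improving the priorities of a \emph{group} can harm that group is due to Kojima \cite{Koj12}, and our first example is a relative of his. Later work designs policies and mechanisms that avoid such effects; see \cite{HYY13,Dog16} and, recently, \cite{KO26}. These impossibility and responsiveness results concern Pareto comparisons in finite markets whose priorities and preferences may differ freely between the groups. Here the groups are statistically identical and a single parameter moves all scores. We know of no earlier tight bound on the loss of seats, or description of the attainable curves.

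We use the cutoff description of stable matchings of Azevedo and Leshno \cite{AL16}. Our bounds come from counting seats at the institutions whose cutoffs fall, a standard device in proofs of the rural hospitals theorem \cite{Roth86,AL16}. A factor of two also bounds the ratio between the sizes of stable matchings with ties and incomplete lists \cite{MIIMM02}. That bound concerns the total size, which is constant in our markets. The form of Theorem~\ref{thm:curves} is modeled on the Sonnenschein--Mantel--Debreu theorem for excess demand \cite{Deb74}; the proofs are unrelated.

\section{Model}\label{sec:model}

A \emph{market} has an advantaged group $G_1$ and a disadvantaged group $G_2$, each a continuum of mass $1$. There are $m$ institutions with capacities $c_j>0$ and total capacity $C=\sum_j c_j<2$. Each candidate has an attribute vector $v\in[0,1]^d$ and a strict ranking of all institutions, and prefers any institution to being unmatched. The joint law of attributes and rankings is the same in both groups. The market has a \emph{common ranking} if every candidate ranks $1\succ2\succ\dots\succ m$. In all our constructions the attributes are i.i.d.\ and independent of the ranking.

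\smallskip\noindent
\textbf{Evaluations and bias.}
Institution $j$ has a nonzero weight vector $w_j\ge0$, and a candidate's true score there is $u_j=\langle w_j,v\rangle$. Rescaling $w_j$ does not change how $j$ orders candidates, so each score may be regarded as a convex combination of attributes. The observed score is $u_j$ in $G_1$ and $\beta u_j$ in $G_2$, where $\beta\in(0,1]$. The main model of \cite{KV25} has $m=d=2$, uniform attributes, a common ranking, $w_1=(1,0)$ and $w_2=(\gamma,1-\gamma)$.

\smallskip\noindent
\textbf{Stable matching.}
Fix $\beta$ and cutoffs $s\in(\mathbb R\cup\{\infty\})^m$. A candidate \emph{clears} $j$ if her observed score at $j$ is at least $s_j$. She is assigned to the best institution that she clears, if there is one. Let $D_j(s)$ be the mass assigned to $j$, and put
\[
\err(s)=\sum_{j=1}^m|D_j(s)-c_j| .
\]
We call $s$ \emph{stable} if $\err(s)=0$. When the scores have no atoms, stable matchings exist and are exactly the assignments given by market-clearing cutoffs \cite{AL16}. Since $C<2$ and rankings are complete, market clearing means $\err(s)=0$. We assume that scores have no atoms, except in the first example below, where we exhibit stable cutoffs directly.

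\smallskip\noindent
\textbf{Metrics.}
Let $A(\beta)$ and $B(\beta)$ be the masses of $G_1$ and $G_2$ that are matched under stable cutoffs. By Lemma~\ref{lem:approx}, they do not depend on which stable cutoffs are used. We have $A+B=C$. We also have $B\le A$, because a $G_1$ candidate clears every institution that a $G_2$ candidate with the same attributes clears. The \emph{representation ratio} is $\cR(\beta)=B(\beta)/A(\beta)\in[0,1]$, so that
\begin{equation}\label{eq:share}
\frac{B(\beta)}{C}=\frac{\cR(\beta)}{1+\cR(\beta)} .
\end{equation}

\section{Main results}\label{sec:main}

\noindent
{\bf Step 1: Three institutions can turn parity into one third.}
Let the attributes be two independent fair coins. Each of the vectors $11,10,01,00$ then has mass $1/4$ in each group. We mark $G_1$ by a superscript $+$ and $G_2$ by a superscript $-$. Take a common ranking and the following institutions.
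\begin{center}
\begin{tabular}{ccccccc}
\toprule
 & & & \multicolumn{2}{c}{$\beta=0.7$} & \multicolumn{2}{c}{$\beta=0.9$}\\
Institution & Score & Capacity & Cutoff & Admits & Cutoff & Admits\\
\midrule
1 & $0.8v_1+0.2v_2$ & $1/2$ & $0.75$ & $11^+,\,10^+$ & $0.85$ & $11^+,\,11^-$\\
2 & $0.4v_1+0.6v_2$ & $1/4$ & $0.65$ & $11^-$ & $0.57$ & $01^+$\\
3 & $v_1$ & $1/4$ & $0.50$ & $10^-$ & $0.95$ & $10^+$\\
\bottomrule
\end{tabular}
\end{center}
Both cutoff vectors are stable, so $\cR(0.7)=1$ and $\cR(0.9)=1/3$. As bias falls, the candidates $11^-$ move up from Institution~2 to Institution~1. Their old seats go to $01^+$, and the displaced candidates $10^+$ take the seats of $10^-$. No score equals a cutoff. Hence, by Lemma~\ref{lem:approx}, replacing the coin by a weakly close distribution with a density changes both ratios by arbitrarily little.

\smallskip\noindent
{\bf Step 2: Bounding the loss.}
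This example is extremal both in the size of the loss and in the number of institutions.

\begin{theorem}[\bf At most half of the seats are lost]\label{thm:floor}
Consider any market and any $0<\beta<\beta'\le1$.
\begin{enumerate}[label=(\roman*)]
\item $B(\beta')\ge B(\beta)/2$. Equivalently, $\cR(\beta')\ge \cR(\beta)/(2+\cR(\beta))$.
\item If $m\le2$, then $\cR(\beta')\ge\cR(\beta)$.
\end{enumerate}
\end{theorem}
\noindent
The idea is to charge each lost seat to a disadvantaged candidate who remains matched. The proof is in Section~\ref{sec:floor}.

\smallskip\noindent
{\bf Step 3: Characterizing all representation curves.}
Theorem~\ref{thm:floor} compares two values of $\beta$, and one might expect further constraints on three or more. In Step~1, for instance, the loss comes from disadvantaged candidates entering the top institution, and this cannot be repeated indefinitely. Our main theorem shows that, over all markets, there are no further constraints.

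\begin{theorem}[\bf Representation curves]\label{thm:curves}
Let $I\subset(0,1)$ be a compact interval of positive length, and let $r:I\to[0,1]$ be continuous. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $r(\beta')\ge r(\beta)/(2+r(\beta))$ for all $\beta<\beta'$ in $I$.
\item For every $\eps>0$, some market satisfies $\sup_{\beta\in I}|\cR(\beta)-r(\beta)|\le\eps$.
\item For every $\eps>0$, such a market exists with a common ranking, equal capacities, and i.i.d.\ attributes with a smooth positive density on $[0,1]$.
\end{enumerate}
\end{theorem}
\noindent
In (c), the numbers $m$ and $d$, the weights, the capacity and the density depend on $r$ and $\eps$. The difficulty is that a fall from $1$ to $1/3$ needs the whole market, so repeated falls must reuse the same seats. We arrange institutions in a long ladder on which disadvantaged candidates hold every other rung. As $\beta$ grows, they all climb together, one rung at a time. An advantaged candidate displaced from an even rung pushes out a disadvantaged candidate elsewhere, while one displaced from an odd rung becomes unmatched. The share of $G_2$ therefore alternates between about $1/4$ and about $1/2$. Combining many ladders gives any curve satisfying (a). The proof is in Section~\ref{sec:curves}.

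\smallskip\noindent
{\bf Step 4: Returning to uniform attributes.}
The preceding constructions use attribute distributions with two peaks. The next result keeps the uniform distribution of \cite{KV25}. The number of attributes is finite but large.

\begin{theorem}[\bf Uniform attributes]\label{thm:uniform}
Consider markets with four institutions and attributes that are i.i.d.\ uniform on $[0,1]$ and independent of the rankings.
\begin{enumerate}[label=(\roman*)]
\item There is such a market with a common ranking, and $\beta<\beta'<1$, for which $\cR(\beta')<\cR(\beta)$.
\item For every $\eps\in(0,1)$ there is such a market with two rankings, one of them used by at most an $\eps$ fraction of candidates, and $1-\eps<\beta<\beta'<1$, for which $\cR(\beta)>0$ and
\[
\frac{\cR(\beta')}{\cR(\beta)}\le\frac{B(\beta')}{B(\beta)}\le\frac12+\eps .
\]
\end{enumerate}
\end{theorem}
\noindent
So the constant $1/2$ in Theorem~\ref{thm:floor} cannot be improved even for uniform attributes and $\beta$ near $1$. The proof, in Section~\ref{sec:uniform}, uses the fact that an average of many attributes is nearly constant. By weighting that average differently, institutions turn one common $\beta$ into additive penalties of very different sizes.

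\section{Analysis and intervention}

Suppose that a designer knows the current ratio $\cR(\beta_0)$ and has a target $\tau$. With two institutions, a target that has been reached remains met under every further reduction of bias. In general the designer needs slack. By Theorem~\ref{thm:floor}, for $\tau\le1/3$,
\[
\cR(\beta_0)\ge\frac{2\tau}{1-\tau}\quad\Longrightarrow\quad \cR(\beta)\ge\tau\ \text{ for all }\beta\ge\beta_0 .
\]
The current ratio implies no better guarantee, and the values of $\beta$ that meet a target need not form an interval.

\begin{corollary}\label{cor:targets}
Let $\eps>0$. Each of the following holds in some market of the form in Theorem~\ref{thm:curves}(c).
\begin{enumerate}[label=(\roman*)]
\item Given $\rho\in[0,1]$ and $0<\beta<\beta'<1$: the ratios $\cR(\beta)$ and $\cR(\beta')$ are within $\eps$ of $\rho$ and $\rho/(2+\rho)$, respectively.
\item Given disjoint finite sets $S,S'\subset(0,1)$: $\cR\ge1-\eps$ on $S$ and $\cR\le1/3+\eps$ on $S'$.
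\end{enumerate}
\end{corollary}
\begin{proof}
The map $x\mapsto x/(2+x)$ is increasing. Hence every continuous function with values in $[\rho/(2+\rho),\rho]$ satisfies condition (a). Interpolate the required values linearly, taking $\rho=1$ for (ii).
\end{proof}
\noindent
In particular, observing parity at the current level of bias does not secure any target above $1/3$ at lower levels of bias.

\section{Proofs of the bounds on the loss}\label{sec:floor}

We first show that approximately stable cutoffs give approximately the right representation. All our constructions are verified in this way.

\begin{lemma}[\bf Approximately stable cutoffs]\label{lem:approx}
Fix $\beta$. Let $s^\star$ be stable and let $s$ be arbitrary. The masses of $G_2$ matched under $s$ and under $s^\star$ differ by at most $\err(s)$.
\end{lemma}
\begin{proof}
For any cutoff vectors $p$ and $q$, let $J=\{j:p_j<q_j\}$. A candidate assigned to $j\in J$ under $q$ still clears $j$ under $p$. She either stays at $j$ or moves to an institution that she did not clear under $q$, and so she remains in $J$. A candidate who is matched under $p$ but not under $q$ is also assigned to $J$ under $p$. Candidates of the second kind therefore have mass at most $\sum_{j\in J}(D_j(p)-D_j(q))$. For $(p,q)=(s,s^\star)$ and for $(p,q)=(s^\star,s)$, this sum is at most $\err(s)$.
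\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Let $s$ be stable at $\beta$ (``before'') and $s'$ be stable at $\beta'$ (``after''). Write $|X|$ for the mass of a set $X$ of candidates. Let $Z$ be the set of $G_1$ candidates who are matched after but not before. Since $A+B=C$ at both times,
\begin{equation}\label{eq:Z}
B(\beta)-B(\beta')=A(\beta')-A(\beta)\le|Z| .
\end{equation}

(i) Let $J=\{j:s'_j<s_j\}$, and let $X_1\subseteq G_1$ and $X_2\subseteq G_2$ be the candidates assigned to $J$ before. Scores in $G_1$ do not change. So, as in Lemma~\ref{lem:approx}, the disjoint sets $X_1$ and $Z$ are both assigned to $J$ after. Hence
\[
|X_1|+|Z|\le\sum_{j\in J}c_j=|X_1|+|X_2| .
\]
Every member of $X_2$ still clears her old institution, because its cutoff fell and her score did not. Thus $|Z|\le|X_2|\le B(\beta')$, and \eqref{eq:Z} gives $B(\beta)\le2B(\beta')$. The statement about $\cR$ is equivalent by \eqref{eq:share}.

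(ii) Suppose that $B(\beta')<B(\beta)$. Then $|Z|>0$, and some $i\in G_2$ is assigned to an institution $k$ before and is unmatched after. Anyone who clears $k$ after outscores $i$ at $k$ after. Such a candidate also outscored $i$ before: in $G_1$ because the score of $i$ did not fall, and in $G_2$ because the order within $G_2$ did not change. So everyone who clears $k$ after also cleared it before.

The members of $Z$ must therefore go to another institution $j$. Hence $m=2$ and $s'_j<s_j$. Every candidate assigned to $j$ before still clears $j$ and has not gained access to $k$, so she stays at $j$. The mass assigned to $j$ after is then at least $c_j+|Z|$, which contradicts stability.
\end{proof}

\section{Proof of the characterization of representation curves}\label{sec:curves}

In Theorem~\ref{thm:curves}, (c) implies (b) trivially, and (b) implies (a) by Theorem~\ref{thm:floor} and passage to the limit. We prove that (a) implies (c). We first build a finite object and then turn it into a market.

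A \emph{score table} consists of a finite set of types, an ordered list of institutions, and a score $w_{jx}\ge0$ for each institution $j$ and type $x$. Each type has two copies, $x^+$ and $x^-$, with observed scores $w_{jx}$ and $\beta w_{jx}$. In the \emph{draft}, the institutions act in order, and each picks one remaining copy with the highest observed score. For $\zeta\in(0,1)$, the draft has \emph{margin} $\zeta$ if, at each institution's turn, its pick scores at least $1$ and at least $\zeta$ more than every other remaining copy.

\subsection{The ladder}

Fix an integer $n\ge1$, an even integer $T\ge0$, and \emph{switch points} $0<\pi_0\le\pi_1\le\dots\le\pi_T<1$. Put $\ell=2n+T$. The \emph{ladder} is the following score table. Its types are climbers $a_1,\dots,a_n$, residents $b_1,\dots,b_\ell$ and fillers $f_2,f_4,\dots,f_\ell$. Its $4n+3T/2$ institutions are, in order,
\[
P_1,\dots,P_n,\qquad Q_1,\dots,Q_\ell,\qquad W_2,W_4,\dots,W_\ell .
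\]
We call the $Q_j$ \emph{rungs}. The only nonzero scores are these:
\begin{itemize}
\item $P_i$ gives $a_i$ the score $1$.
\item $Q_j$ gives $b_j$ the score $1$. For $1\le i\le n$ and $0\le t\le T$, the rung $Q_{2i+T-t}$ gives $a_i$ the score $1/\pi_t$.
\item $W_j$ gives $b_j$ the score $1/\pi_0$ and $f_j$ the score $1$.
\end{itemize}
Let $N$ be the number of indices $t$ with $\pi_t<\beta$. The \emph{level} of the ladder at $\beta$ is $0$ if $N=0$, is $1$ if $N$ is odd, and is $2$ if $N$ is positive and even.

\begin{lemma}[\bf Outcome of a ladder]\label{lem:ladder}
Let $\zeta>0$. Suppose that $0<\beta\le1-\zeta$ and that $|\beta-\pi_t|\ge\zeta$ for all $t$. Then the draft has margin $\zeta$. If the level is $\lambda$, the number of minus copies picked lies in $[\lambda n,\lambda n+T/2]$.
\end{lemma}
\begin{proof}
Put $t^\star=N-1$. Since $\pi_t<1$, we have $\beta/\pi_t\ge1+\zeta$ for $t\le t^\star$, and $\beta/\pi_t\le1-\zeta$ for $t>t^\star$. Each $P_i$ picks $a_i^+$, whose score $1$ exceeds the score $\beta$ of $a_i^-$ by at least $\zeta$.

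Suppose that $N=0$. At the rungs and at the $W_j$, every minus copy scores at most $1-\zeta$. So each $Q_j$ picks $b_j^+$, and then each $W_j$ picks $f_j^+$. The margin is $\zeta$, and no minus copy is picked.

Suppose that $N\ge1$. The copy $a_i^-$ scores at least $1+\zeta$ at rung $j(i)=2i+T-t^\star$, and at most $1-\zeta$ at every earlier rung. The indices $j(i)$ are distinct. We claim that $Q_j$ picks $a_i^-$ if $j=j(i)$, and picks $b_j^+$ if $j$ is none of the $j(i)$. Indeed, by induction on $j$, the climbers remaining at the turn of $Q_j$ are the $a_i^-$ with $j(i)\ge j$, and $b_j^+$ also remains. The climbers with $j(i)>j$ and the copy $b_j^-$ score at most $1-\zeta$, while $b_j^+$ scores $1$. This proves the claim, with margin $\zeta$.

At the turn of $W_j$, the copies $b_j^-$, $f_j^+$ and $f_j^-$ all remain. The scores of $b_j^+,b_j^-,f_j^+,f_j^-$ are $1/\pi_0,\ \beta/\pi_0,\ 1,\ \beta$, and each exceeds the next by at least $\zeta$. Hence $W_j$ picks $b_j^+$ if rung $j$ picked a climber, and picks $b_j^-$ otherwise.

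If $N$ is odd, all $j(i)$ are even, and the number of minus copies picked is $n+(\ell/2-n)=n+T/2$. If $N$ is even, all $j(i)$ are odd, and the number is $n+\ell/2=2n+T/2$.
\end{proof}

\subsection{Combining ladders}

Let $r$ satisfy (a), and fix an integer $L\ge28/\eps$. Put $\sigma=r/(1+r)$ and $\phi=4L\sigma$. Then $0\le\phi\le2L$, and (a) says that $\phi(\beta)\le2\phi(\beta')$ for $\beta\le\beta'$.

Divide $I$ into consecutive closed intervals $I_1,\dots,I_p$ of positive length, on each of which $\phi$ varies by at most $1$. Let $\beta_q$ be the left endpoint of $I_q$, and define
\[
k_q=\lceil\phi(\beta_q)\rceil,\qquad \alpha_q=\max_{q'\le q}\,\lceil\phi(\beta_{q'})/2\rceil .
\]
The sequence $\alpha_q$ is non-decreasing and at most $L$. Moreover $\alpha_q\le k_q\le2\alpha_q$, where the first inequality is the only place that uses (a). We use $L$ ladders, and ask ladder $g\in\{1,\dots,L\}$ to have level
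\[
\lambda_{g,q}=\mathbf 1[g\le\alpha_q]+\mathbf 1[g\le k_q-\alpha_q]
\]
in the interior of $I_q$. These levels sum to $k_q$. A level is positive exactly when $g\le\alpha_q$, so a positive level never returns to $0$. From $q$ to $q+1$, each of $k_q$ and $\alpha_q$ changes by at most $1$, so at most three ladders change level.

We realize these levels as follows. If ladder $g$ changes level between $I_{q-1}$ and $I_q$, give it the switch point $\beta_q$: twice for the change $0\to2$, and once for the changes $0\to1$, $1\to2$ and $2\to1$. Also give it $\lambda_{g,1}$ switch points at $\beta_1/2$. Finally, add switch points at $(1+\max I)/2$ until all ladders have the same odd number $T+1$ of them. Only now choose $n\ge\max(1,LT)$.

Form one score table by listing the $L$ ladders one after another, with disjoint sets of types and all scores between different ladders equal to $0$. It has $m=L(4n+3T/2)$ institutions. Choose $\zeta>0$ smaller than $\beta_1/2$, than $(1-\max I)/2$, and than half the length of every $I_q$.

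Fix $\beta\in I_q$. Call a ladder \emph{bad} if it has a switch point at distance less than $\zeta$ from $\beta$, and \emph{good} otherwise. At most one endpoint $\beta_{q'}$ is that close, so at most three ladders are bad. Each good ladder $g$ has level $\lambda_{g,q}$ at $\beta$. Run the draft with only the institutions of the good ladders. Since copies from other ladders score $0$, Lemma~\ref{lem:ladder} applies to each good ladder separately, and the draft has margin $\zeta$.

Let $K$ be the number of minus copies picked. Then
\[
|K-nk_q|\le6n+LT/2\le7n,\qquad |k_q-\phi(\beta)|\le2,\qquad |n\phi(\beta)-m\sigma(\beta)|=\tfrac32LT\sigma(\beta)\le n .
\]
Since $m\ge4Ln$, these bounds give
\begin{equation}\label{eq:K}
\Bigl|\frac Km-\sigma(\beta)\Bigr|\le\frac{10n}{m}\le\frac3L .
\end{equation}

\subsection{From the score table to a market}

Create one attribute for each type, and let $d$ be the number of types. Institution $j$ uses the weight vector $w_j=(w_{jx})_x$, and the common ranking is the order of the table. Choose $\eta\in(0,1/2)$ with $\eta\|w_j\|_1<\zeta/2$ for all $j$. For a small $\theta>0$, draw the attributes independently from a smooth positive density that has mass $\theta$ on $[1-\eta,1]$ and mass $\theta^2$ on $(\eta,1-\eta)$.

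Say that a candidate \emph{has type $x$} if $v_x\ge1-\eta$ and all her other attributes are at most $\eta$. She then represents $x^+$ or $x^-$, according to her group. Call her \emph{blank} if all her attributes are at most $\eta$, and \emph{irregular} if she is not blank and has no type. Each copy is represented by a mass
\[
c=\theta(1-\theta-\theta^2)^{d-1}
\]
of candidates. Give every institution capacity $c$. An irregular candidate has an attribute in $(\eta,1-\eta)$ or two attributes in $[1-\eta,1]$. So the irregular candidates of both groups together have mass at most $4d^2\theta^2$. Fix $\theta$ so small that this is at most $c$ and that $C=mc<2$. This defines the market, and it does not depend on $\beta$.

Given $\beta\in I$, set $s_j=\infty$ for the institutions of bad ladders. For every other institution, let $s_j$ be the observed score of its pick in the draft minus $\zeta/2$. A candidate with a type has observed scores at distance less than $\zeta/2$ from those of her copy. A blank candidate has scores below $\zeta/2$ and clears no institution. Since the draft has margin $\zeta$, induction along the common ranking shows that, apart from irregular candidates, each institution of a good ladder is assigned exactly the candidates who represent its pick.

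Consequently $\err(s)\le3C/L+c$, and the mass of $G_2$ matched under $s$ is within $c$ of $Kc$. By Lemma~\ref{lem:approx} and \eqref{eq:K},
\[
\Bigl|\frac{B(\beta)}C-\sigma(\beta)\Bigr|\le\frac3L+\frac2m+\frac3L\le\frac7L .
\]
Both $B(\beta)/C$ and $\sigma(\beta)$ lie in $[0,1/2]$, where $x\mapsto x/(1-x)$ is $4$-Lipschitz. By \eqref{eq:share}, $|\cR(\beta)-r(\beta)|\le28/L\le\eps$ for every $\beta\in I$. This proves Theorem~\ref{thm:curves}.\qed

\section{Proofs of results for uniform attributes}\label{sec:uniform}

\subsection{Simulating additive penalties}

A \emph{penalty market} has i.i.d.\ uniform attributes, independent rankings, capacities and true scores $u_j$ as before, together with numbers $\delta_j\ge0$. At \emph{intensity} $t>0$, the observed score is $u_j$ in $G_1$ and $u_j-\delta_jt$ in $G_2$. For cutoffs $s\in\mathbb R^m$, let $\widetilde B(t,s)$ be the mass of $G_2$ that is matched, and define $\widetilde{\err}(t,s)$ as in Section~\ref{sec:model}.

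\begin{lemma}[\bf One bias parameter simulates unequal penalties]\label{lem:penalty}
For every penalty market there are markets $\mathcal M_1,\mathcal M_2,\dots$ with i.i.d.\ uniform attributes, and with the same capacities and rankings, such that for all $t>0$ and $s\in\mathbb R^m$,
\[
\limsup_{M\to\infty}\bigl|B_{\mathcal M_M}(1-t/M)-\widetilde B(t,s)\bigr|\le\widetilde{\err}(t,s).
\]
\end{lemma}
\begin{proof}
To form $\mathcal M_M$, add $M^3$ independent uniform attributes, with average $Y$, and use the scores $u_j^M=u_j+2M\delta_jY$. The variable $M(2Y-1)$ has mean $0$ and variance $1/(3M)$. Hence, in probability,
\[
u_j^M-M\delta_j\to u_j,\qquad (1-t/M)\,u_j^M-M\delta_j\to u_j-\delta_jt .
\]
Use the cutoffs $s_j+M\delta_j$ in $\mathcal M_M$ at $\beta=1-t/M$. The limits above have no atoms. So, with probability tending to $1$, a candidate clears the same institutions as she does under $s$ in the penalty market. The mass of each group at each institution therefore converges, and Lemma~\ref{lem:approx} gives the claim.
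\end{proof}
\noindent
A smaller intensity corresponds to a larger $\beta$. For each part of Theorem~\ref{thm:uniform}, we give a penalty market and nearly stable cutoffs at the intensities $1$ and $t'<1$.

\subsection{Proof of Theorem~\ref{thm:uniform}(i)}

Take three attributes $x,y,z$, a common ranking, a small $t'\in(0,1)$, and these institutions.
\begin{center}
\begin{tabular}{cccccc}
\toprule
Institution & Score & $\delta_j$ & Capacity & Cutoff at intensity $1$ & Cutoff at intensity $t'$\\
\midrule
1 & $z$ & $1/t'$ & $2/3$ & $1/3$ & $1/3$\\
2 & $x+y$ & $1$ & $1/6$ & $1$ & $3/2$\\
3 & $y$ & $0$ & $13/24$ & $1/2$ & $15/32$\\
4 & $x+z/2$ & $0$ & $31/72$ & $1/2$ & $187/360$\\
\bottomrule
\end{tabular}
\end{center}
The capacities sum to $2-7/36$. At both intensities, Institution~1 receives exactly the $G_1$ candidates with $z\ge1/3$. Under either cutoff vector $s$, a candidate with $y<s_3$ and $x+z/2<s_4$ does not clear Institution~2. Since $1/2\le s_4\le1$, the unmatched masses are
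\begin{equation}\label{eq:unmatched}
\tfrac13\,s_3\bigl(s_4-\tfrac1{12}\bigr)\ \text{ in }G_1,\qquad s_3\bigl(s_4-\tfrac14\bigr)\ \text{ in }G_2 .
\end{equation}

\smallskip\noindent
{\bf Intensity \boldmath{$1$}.} Institution~2 receives a mass $\frac13\cdot\frac12=\frac16$, all from $G_1$. Institution~3 receives $\frac13\cdot\frac18+\frac12=\frac{13}{24}$. The masses in \eqref{eq:unmatched} are $5/72$ and $1/8$. They sum to $7/36$, so Institution~4 is also exactly full. The error is $0$ and $\widetilde B=7/8$.

\smallskip\noindent
{\bf Intensity \boldmath{$t'$}.} As $t'\to0$, the mass at Institution~2 tends to $\frac43\cdot\frac18=\frac16$. The triangle $x+y\ge3/2$ lies in $\{y\ge15/32\}$, so the mass at Institution~3 tends to $\frac43(\frac{17}{32}-\frac18)=\frac{13}{24}$. The masses in \eqref{eq:unmatched} are $157/2304$ and $97/768$, which again sum to $7/36$. Hence the error tends to $0$, and $\widetilde B=7/8-1/768$.

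\smallskip
Fix $t'$ for which the error is below $1/768$. By Lemma~\ref{lem:penalty}, for large $M$ the market $\mathcal M_M$ has $B(1-t'/M)<B(1-1/M)$. By \eqref{eq:share}, the same inequality holds for $\cR$.\qed

\subsection{Proof of Theorem~\ref{thm:uniform}(ii)}

Let $\xi>0$ be small. All implied constants below are absolute. Put
\[
h=\xi^3,\qquad \mu=\frac{h^2}2,\qquad \omega=\frac{\xi(\xi+h)^2}2,\qquad t'=1-2h .
\]
Define $\rho>0$ by $\xi\rho^2/2=\omega+\mu$. Then $\rho^2=(\xi+h)^2+h^2/\xi$, and so
\begin{equation}\label{eq:rho}
\xi+h\ \le\ \rho\ \le\ \xi+h+\frac{h^2}{2\xi^2}\ =\ \xi+h+\frac{\xi h}2 .
\end{equation}
There are two attributes, $x$ and $y$. Write $\Delta=2-x-y$, and note that $\Pr[\Delta\le a]=a^2/2$ for $0\le a\le1$. A fraction $1-\xi$ of the candidates is \emph{ordinary} and ranks $1\succ2\succ3\succ4$. The others are \emph{exceptional} and rank $3\succ1\succ2\succ4$. The institutions are as follows.
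\begin{center}
\begin{tabular}{cccccc}
\toprule
Institution & Score & $\delta_j$ & Capacity & Cutoff at intensity $1$ & Cutoff at intensity $t'$\\
\midrule
1 & $x$ & $2$ & $1-h-\omega$ & $h$ & $h-\mu$\\
2 & $x+y$ & $1$ & $\mu$ & $1$ & $1+h$\\
3 & $x+y$ & $\xi$ & $\omega+\mu$ & $2-\xi-h$ & $2-\rho$\\
4 & $y$ & $2h$ & $4\mu$ & $1-2h-\mu$ & $1-2ht'$\\
\bottomrule
\end{tabular}
\end{center}
At both intensities, no $G_2$ candidate clears Institution~1. A $G_1$ candidate who clears Institution~3 has $x\ge1-2\xi$, so she also clears Institution~1. She goes to Institution~3 exactly when she is exceptional.

\smallskip\noindent
{\bf Intensity \boldmath{$1$}.} In $G_1$, Institution~3 receives the exceptional candidates with $\Delta\le\xi+h$, whose mass is $\omega$. Institution~1 receives $1-h-\omega$. The remaining candidates of $G_1$ have $x<h$. Among them, Institution~2 receives the triangle $x+y\ge1$, of mass $\mu$. Institution~4 receives the rest of the rectangle $\{x<h,\ y\ge1-2h-\mu\}$, of mass $h(2h+\mu)-\mu=3\mu+h\mu$.

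In $G_2$, only a null set clears Institution~2. Institution~3 receives $\{\Delta\le h\}$, of mass $\mu$. Institution~4 receives $\{y\ge1-\mu,\ \Delta>h\}$, whose mass lies between $\mu-h\mu$ and $\mu$. Hence the error is $O(h\mu)$, and $\widetilde B=2\mu+O(h\mu)$.

\smallskip\noindent
{\bf Intensity \boldmath{$t'$}.} In $G_1$, Institution~3 receives $\xi\rho^2/2=\omega+\mu$. Institution~1 receives $1-(h-\mu)-(\omega+\mu)=1-h-\omega$. The remaining candidates of $G_1$ have $x<h-\mu$, so none of them clears Institution~2. Institution~4 receives $(h-\mu)\cdot2ht'=4\mu+O(h\mu)$.

In $G_2$, a candidate clears Institution~2 exactly when $\Delta\le h$, and clears Institution~3 exactly when $\Delta\le\rho-\xi t'$. By \eqref{eq:rho},
\[
h\le\rho-\xi t'\le h(1+3\xi).
\]
So Institution~2 receives $(1-\xi)\mu$ and Institution~3 receives $O(\xi\mu)$. Only a null set clears Institution~4. Hence the error is $O(\xi\mu)$, and $\widetilde B=\mu+O(\xi\mu)$.

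\smallskip
Put $\beta=1-1/M$ and $\beta'=1-t'/M$. By Lemma~\ref{lem:penalty}, for $M$ large in terms of $\xi$,
\[
B(\beta)=2\mu\,(1+O(\xi)),\qquad B(\beta')=\mu\,(1+O(\xi)).
\]
For small $\xi$ this gives $B(\beta')<B(\beta)$. Then $A(\beta')>A(\beta)$, and so $\cR(\beta')/\cR(\beta)\le B(\beta')/B(\beta)=1/2+O(\xi)$. Choosing $\xi\le\eps$ small enough, and then $M>1/\eps$ large enough, completes the proof.\qed

\section{Conclusion, extensions, limitations, and future work}

Monotonicity of representation in $\beta$ holds in every market with two institutions and can fail with three. Over all markets, it is replaced by the guarantee that the disadvantaged group keeps half of its seats. For continuous curves on compact subintervals of $(0,1)$, and up to uniform approximation, nothing more can be said.

The bound on seats extends beyond our model. The proof of $B(\beta')\ge B(\beta)/2$ uses only that all institutions are full, that scores in $G_1$ stay fixed, and that scores in $G_2$ do not fall. The two-institution argument also uses that each institution's order within $G_2$ stays fixed. Both statements about seats therefore hold for unequal groups, for finite markets with strict scores, and for the additive and institution-specific biases considered in the appendices of \cite{KV25}.

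Our constructions are worst cases and do not indicate how often such losses occur in practice. Theorem~\ref{thm:curves} uses many institutions, many attributes and a small total capacity. The loss in Theorem~\ref{thm:uniform}(i) is small, and in Theorem~\ref{thm:uniform}(ii) the ratio $\cR$ is itself small. We leave three questions open for uniform attributes. What is the largest loss under an exactly common ranking? Can a loss occur with three institutions? Under a common ranking with only two attributes, is $\cR$ monotone in $\beta$ for any number of institutions?

\begin{thebibliography}{99}

\bibitem{AL16} E.~M. Azevedo and J.~D. Leshno. A supply and demand framework for two-sided matching markets. \emph{Journal of Political Economy}, 124(5):1235--1268, 2016.

\bibitem{BS99} M.~Balinski and T.~S\"onmez. A tale of two mechanisms: Student placement. \emph{Journal of Economic Theory}, 84(1):73--94, 1999.

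\bibitem{CLP25} R.~Castera, P.~Loiseau, and B.~S.~R. Pradelski. Correlation of rankings in matching markets. arXiv:2512.05304, 2025.

\bibitem{CKVX24} L.~E. Celis, A.~Kumar, N.~K. Vishnoi, and A.~Xu. Centralized selection with preferences in the presence of biases. In \emph{ICML}, 2024. arXiv:2409.04897.

\bibitem{Deb74} G.~Debreu. Excess demand functions. \emph{Journal of Mathematical Economics}, 1(1):15--21, 1974.

\bibitem{Dog16} B.~Do\u{g}an. Responsive affirmative action in school choice. \emph{Journal of Economic Theory}, 165:69--105, 2016.

\bibitem{GS62} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69(1):9--15, 1962.

\bibitem{HYY13} I.~E. Hafalir, M.~B. Yenmez, and M.~A. Yildirim. Effective affirmative action in school choice. \emph{Theoretical Economics}, 8:325--363, 2013.

\bibitem{KO26} M.~Kitahara and Y.~Okumura. School choice problems with priority adjustments. arXiv:2609.12558, 2026.

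\bibitem{KR18} J.~Kleinberg and M.~Raghavan. Selection problems in the presence of implicit bias. In \emph{ITCS}, 2018.

\bibitem{Koj12} F.~Kojima. School choice: Impossibilities for affirmative action. \emph{Games and Economic Behavior}, 75(2):685--693, 2012.

\bibitem{KV25} A.~Kumar and N.~K. Vishnoi. Matchings under biased and correlated evaluations. arXiv:2510.23628, 2025.

\bibitem{MIIMM02} D.~F. Manlove, R.~W. Irving, K.~Iwama, S.~Miyazaki, and Y.~Morita. Hard variants of stable marriage. \emph{Theoretical Computer Science}, 276:261--279, 2002.

\bibitem{PG24} K.~Peng and N.~Garg. Monoculture in matching markets. In \emph{NeurIPS}, 2024. arXiv:2312.09841.

\bibitem{Roth86} A.~E. Roth. On the allocation of residents to rural hospitals: A general property of two-sided matching markets. \emph{Econometrica}, 54(2):425--427, 1986.

\end{thebibliography}

\end{document}
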